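\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Stable Causal Embedding: When the Embedded Dynamics\\ Can Be Made an Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal embedding theorem of Manjunath, de Clercq and Steynberg represents a dynamical system by successive states of a driven system, but does not make the representation attracting when forecasts are fed back. We show that a continuous readout can make it exactly an attractor, for every state-input invertible driven system with the unique solution property, if and only if the underlying system is an attractor in some compact convex set, possibly of infinite dimension. For data of covering dimension $d$, $2d+5$ input channels suffice, one of them a zero padding. No smoothness or invertibility of the dynamics is assumed. We also determine when the attraction can be global. For invertible systems without short periodic orbits one scalar channel suffices, whereas a single fixed point can rule out every scalar-input model.
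\end{abstract}

\section{Introduction}

A model learnt from measurements of a deterministic system is usually run by feeding its forecasts back as inputs. Two things are then asked of it. It should contain a faithful copy of the system that produced the data. The copy should also attract nearby states, since no model is learnt or run without error.

The first requirement is the subject of Takens' delay embedding theorem and its extensions \cite{Takens,SYC,Gutman}, and of their counterparts for reservoir computers \cite{HHD,GHO,Hart}. The causal embedding theorem of Manjunath, de Clercq and Steynberg \cite[Theorem 1]{MCS} meets it without a genericity assumption. When a suitable driven system receives the orbits of a map $T$, the pairs of its successive states form a dynamical system $(Y_T,G_T)$. This system is a factor of the inverse limit of $T$, and is conjugate to $T$ if $T$ is a homeomorphism.

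Much less is known about the second requirement. In \cite{MCS} it is addressed through a closed ``cushion'' containing $Y_T$ and all the asymptotic dynamics of the network, with no bound on how much larger than $Y_T$ the cushion is. Hart, Hook and Dawes \cite{HHD} treat the autonomous run for structurally stable diffeomorphisms and large, specially structured networks. Berry and Das \cite{BD} analyse the instability that a reconstruction can add, and the experiments in \cite{Oishi} show that feeding back delay coordinates need not remove it.

If the embedded set is a manifold and all its coordinates are fed back, one can stabilize it by retracting onto it before each step. A strange attractor in general admits no such retraction, and an embedding of the attractor need not extend to its basin, which may be infinite-dimensional. Known exact constructions of attractors either leave the dynamics unprescribed \cite{GS} or concern inverse limits of maps of intervals and polyhedra \cite{BargeMartin,Kato}. For a general finite-dimensional global attractor, Robinson \cite{Robinson} and Robinson and S\'anchez-Gabites \cite{RSG} reproduce the dynamics inside a Euclidean attractor that lies within $\varepsilon$ of the embedded copy. Whether the two sets can be made equal is left open in \cite{RSG}, even for models that are merely continuous maps.

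Here we strengthen the causal embedding theorem so that $Y_T$ itself is the attractor, under a condition on $T$ that is necessary and sufficient (Theorem~\ref{main}). The driven system and the coordinates of the data are prescribed, and only the readout is chosen. The proof gives equality in the question above for continuous models of attractors of compact maps. We then turn to feeding a scalar observation sequentially, a setting proposed for further study in \cite{MCS}. Exact stabilization remains possible if there are no short periodic orbits (Theorem~\ref{scalar}), and can be impossible otherwise, whatever the size of the network (Theorem~\ref{nogo}).

\section{Driven Systems, Readouts and Attractors}

Throughout, maps are continuous, $I=[-1,1]$, $\dim$ is the covering dimension, and $d\ge1$ is an integer. AR and ANR stand for absolute retract and absolute neighbourhood retract. We use standard facts on retracts, dimension and homotopy from \cite{Borsuk,HW,Hatcher}.

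A \emph{driven system} is a map $g:U\times X\to X$, where $X$ is a compact metric space and $U=I^N$. Following \cite{MCS}, it is \emph{SI-invertible} (state-input invertible) if each $g(\cdot,x)$ is injective. It has the \emph{unique solution property} (USP) if each input $(u_n)_{n\in\mathbb Z}$ admits exactly one sequence with $x_{n+1}=g(u_n,x_n)$. In that case $x_0=h(\ldots,u_{-2},u_{-1})$ for a function $h$ on the space $\Omega$ of left-infinite sequences in $U$, with the product topology. The graph of $h$ is closed, so $h$ is continuous. An example with both properties is the network
\[
g(u,x)=(1-a)x+a\tanh(Au+Bx),\qquad 0<a\le1,\quad A\text{ injective},\quad \|B\|<1 .
\]

Let $T$ be a surjective self-map of a compact metric space $K$, observed through $\theta:K\to U$. Put $\Phi_k=(\theta,\theta T,\ldots,\theta T^{k-1})$. Let $\Sigma\subset\Omega$ consist of the histories $(\ldots,\theta(z_{-2}),\theta(z_{-1}))$ with $z_{j+1}=Tz_j$. If $r$ deletes the last entry of a sequence, set
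\[
H_{k+1}(u)=(h(r^ku),\ldots,h(ru),h(u)),\qquad Y=H_{k+1}(\Sigma)\subset X^{k+1}.
\]
A \emph{readout} is a map $\Gamma:X^{k+1}\to U$ that forecasts the data exactly, that is, $\Gamma H_{k+1}$ sends each history as above to $\theta(Tz_{-1})$. Its \emph{autonomous run} is the map
\[
G(x_0,\ldots,x_k)=\bigl(x_1,\ldots,x_k,\,g(\Gamma(x_0,\ldots,x_k),x_k)\bigr).
\]
When $K\subset U$, $\theta$ is the inclusion and $k=1$, the set $\Sigma$ is the inverse limit of $T$, and $(Y,G|_Y)$ is the system $(Y_T,G_T)$ of \cite{MCS}.

A nonempty compact set $A$ with $F(A)=A$ is an \emph{attractor} of $F:Z\to Z$ if $\dist(F^jx,A)\to0$ uniformly on a neighbourhood $V$ of $A$. For compact $Z$ it is the \emph{global attractor} if one can take $V=Z$. For compact $Z$ we may also assume that $V$ is compact and $F(V)\subset V$, by passing to the closure of $\bigcup_jF^jV$. Conversely, if $V$ is compact and $F(V)\subset V$, then $\bigcap_jF^jV$ is an attractor whenever it lies in the interior of $V$.

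\begin{Lemma}\label{lyap}
If $A$ is an attractor in a compact space $Z$, there is a map $\ell:Z\to[0,\infty]$ with $\ell^{-1}(\infty)=A$ and $\ell\circ F\ge\ell+1$ near $A$. If $A$ is global, the inequality holds on all of $Z$.
\end{Lemma}

\noindent{\bf Proof.} Take $V$ as above and let $\varepsilon_j=\max_{x\in V}\dist(F^jx,A)$. Choose a non-increasing map $\beta:[0,\infty)\to[0,\infty]$, infinite exactly at $0$, with $\beta(\varepsilon_j)\ge2j$. On $V$ put $\ell(x)=\inf_{j\ge0}\{\beta(\dist(F^jx,A))-j\}$. The $j$th term is at least $j$, so $\ell$ is continuous and non-negative. Shifting the index gives the inequality. Extend $\ell$ with finite values outside $V$ by Tietze's theorem. $\blacksquare$

\head{Realizable systems.} We call $T$ \emph{(globally) realizable} if it is conjugate to the restriction to a (global) attractor of a self-map of a compact convex subset of a Banach space.

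Every attractor of a compact map $F$ of a Banach space is realizable. Indeed, let $V$ be a closed bounded neighbourhood of it, let $C$ be the closed convex hull of $F(V)$, and extend $F|_{C\cap V}$ to a self-map of $C$ by Dugundji's theorem. This covers the sampled dynamics of many parabolic equations. Using a neighbourhood retraction in Euclidean space, it also covers every attractor in a manifold, including a compact manifold itself.

For $K\subset U$, we call $T$ \emph{inessential} if for every neighbourhood $O$ of $K$ in $U$ some iterate $T^j:K\to O$ is null-homotopic. A globally realizable $T$ is inessential: extend the conjugacy to a map $e$ of the convex set into $U$, and note that $eF^j$ maps that set into $O$ for large $j$. The same argument, applied to a ball, works for an attractor that attracts all bounded subsets of a Banach space.

The next lemma moves attractors between inputs and states.

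\begin{Lemma}\label{transfer}
Let $g$ have the USP, and write $H=H_{k+1}$.
\begin{enumerate}
\item[(a)] Suppose that $g$ is SI-invertible, $\Phi_k$ is injective, and $\gamma:U^k\to U$ satisfies $\gamma\Phi_k=\theta T^k$. If $\Phi_k(K)$ is a (global) attractor of $S(u_1,\ldots,u_k)=(u_2,\ldots,u_k,\gamma(u_1,\ldots,u_k))$, then some readout makes $Y$ a (global) attractor of $G$.
\item[(b)] If a readout $\Gamma$ makes $Y$ a (global) attractor of $G$, then $\Sigma$ is a (global) attractor of the map $\widehat G:\Omega\to\Omega$ that appends $\Gamma H(u)$ to $u$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} (a) The map $(u,x)\mapsto(x,g(u,x))$ is an embedding. Tietze's theorem therefore gives $\upsilon:X^2\to U$ with $\upsilon(x,g(u,x))=u$. Put $\Upsilon(x_0,\ldots,x_k)=(\upsilon(x_0,x_1),\ldots,\upsilon(x_{k-1},x_k))$ and $\Gamma=\gamma\Upsilon$. Then $\Gamma$ is a readout and $\Upsilon G=S\Upsilon$.

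Let $V$ be a compact, forward invariant, uniformly attracted neighbourhood of $\Phi_k(K)$, with $V=U^k$ in the global case, and let $V'=\Upsilon^{-1}V$. A point lies in $\bigcap_jG^jV'$ exactly when it has an infinite backward orbit in $V'$. Such an orbit is a left-infinite solution of $g$ whose input words form a backward $S$-orbit in $V$, hence in $\Phi_k(K)$. Its input therefore belongs to $\Sigma$. Conversely, each history in $\Sigma$ gives such an orbit. Thus $\bigcap_jG^jV'=Y$, and this set lies in the interior of $V'$.

(b) We have $H\widehat G=GH$ and $\widehat G(\Sigma)=\Sigma$. The last $j$ entries of $\widehat G^{i+j}u$ are $\Gamma(x),\Gamma(Gx),\ldots,\Gamma(G^{j-1}x)$, where $x=G^iHu$. For $x\in Y$ this word ends a history in $\Sigma$. By uniform continuity, if $V$ is uniformly attracted to $Y$, then $H^{-1}V$ is uniformly attracted to $\Sigma$. $\blacksquare$

\section{Causally Embedding a Dynamical System as an Attractor}

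In this section $k=1$ and $\theta$ is the inclusion. As in \cite{MCS}, the data vectors are padded with zeros to fit the input space. We assume
\begin{equation}\label{pad}
K\subset I^{N-1}\times\{0\},\qquad \dim K\le d,\qquad N\ge2d+5 .
\end{equation}
For instance, $2d+1$ delay coordinates followed by four zeros satisfy \eqref{pad}.

\begin{Theorem}{\bf (Stable Causal Embedding Theorem.)}\label{main}
Assume \eqref{pad} and let $T:K\to K$ be surjective. The following are equivalent.
\begin{enumerate}
\item[(i)] $T$ is realizable.
\item[(ii)] Every SI-invertible driven system on $U$ with the USP has a readout $\Gamma:X\times X\to U$ for which $Y_T$ is an attractor of $G$.
\end{enumerate}
If $T$ is a homeomorphism, they are also equivalent to:
\begin{enumerate}
\item[(iii)] Some driven system on $U$ with the USP has such a readout.
\end{enumerate}
The equivalences remain true with ``realizable and inessential'' in (i) and ``the global attractor'' in (ii) and (iii).
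\end{Theorem}

\noindent{\bf Proof.} Given (i), apply Lemma~\ref{transfer}(a) with $\gamma$ the extension of $T$ in Theorem~\ref{ext} below. This gives (ii). Given (ii), take $X=U$ and $g(u,x)=u$. This gives (iii). It also gives (i), because $G_T$ on $Y_T=\{(z,Tz):z\in K\}\subset U\times U$ is conjugate to $T$. Given (iii), Lemma~\ref{transfer}(b) makes $\Sigma$ an attractor in the Hilbert cube $\Omega$, and $\widehat G|_\Sigma$ is conjugate to $T$ when $T$ is a homeomorphism. In the global case, both converse arguments show that $T$ is globally realizable, hence inessential. $\blacksquare$

\medskip
Thus the semi-conjugacy $H_2$ of \cite{MCS}, which is a conjugacy for homeomorphisms, maps the inverse limit onto an attractor of the autonomous network. In the global case there is no other asymptotic dynamics.

\head{Errors in learning.} Take $\ell$ from Lemma~\ref{lyap} for $G$, and a set $V=\{\ell\ge c_0\}$ on which $\ell G\ge\ell+1$, with $c_0=0$ in the global case. Given $\varepsilon>0$, choose $c\ge c_0$ with $\{\ell\ge c\}$ inside the $\varepsilon$-neighbourhood of $Y_T$. Choose $\delta$ so that a displacement by at most $\delta$ changes $\min(\ell,c+1)$ by less than $\frac12$. Along a run that starts in $V$ and makes errors of size at most $\delta$, the value of $\ell$ rises by at least $\frac12$ per step until it reaches $c$, and never falls below $c$ afterwards. So after a bounded transient the run stays within $\varepsilon$ of $Y_T$ forever. This allows both state noise and any sufficiently accurate uniform approximation of $\Gamma$.

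\begin{Theorem}\label{ext}
Assume \eqref{pad}. If $T$ is realizable, it extends to a self-map of $I^N$ that has $K$ as an attractor. If $T$ is also inessential, $K$ can be made the global attractor.
\end{Theorem}

\noindent{\bf Proof.} By Theorem~\ref{reduce} of the next section, $K$ is an attractor of an extension $f$ of $T$ to a compact AR $W$ with $\dim W\le d+2$. Let $a:W\to I^{N-1}\times\{0\}$ extend the inclusion of $K$, and let $\eta=\min\{\frac12,\dist(\cdot,K)\}$. For a map $u:W\setminus K\to\mathbb R^N$ with $\|u\|_\infty<1$ put
\[
\iota_u=(1-\eta)a+\eta\,\bigl((0,\ldots,0,1)+u\bigr).
\]
This defines a map $W\to I^N$ that fixes $K$ and has positive last coordinate off $K$. Since $N\ge2\dim W+1$, the Menger--N\"obeling and Tietze theorems show that $\iota_u$ is injective on a given compact subset of $W\setminus K$ for a dense $G_\delta$ set of $u$. By Baire's theorem some $\iota=\iota_u$ is an embedding. Extend $\iota^{-1}$ to $R:I^N\to W$. Then $\iota fR$ extends $T$, and its iterates are $\iota f^jR$. So $K$ is an attractor, and it is global if $T$ is globally realizable.

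It remains to show that a realizable inessential $T$ is globally realizable. Now write $f$ for the extension to $I^N$ just found. By Lemma~\ref{lyap}, $K$ has a uniformly attracted compact polyhedral neighbourhood $P$ with $f(P)\subset P$. Some $T^j:K\to P$ is null-homotopic. As $P$ is an ANR, so is $f^j$ on a neighbourhood of $K$, and hence so is some iterate $f^q:P\to P$. In particular $K$ lies in one component of $P$, and we discard the others.

Attach $q$ cones over $P$ to $P$, along $f^0,\ldots,f^{q-1}$. Extend $f$ by sending each cone identically to the next, and the last one into $P$ by the null-homotopy. The resulting compact ANR $P_1$ is simply connected and has the homotopy type of a finite complex of dimension at most $N+1$. An iterate of $f$ maps it into $P$.

Suppose that $2\le i\le N+1$ and that $P_{i-1}$ has these properties and is $(i-1)$-connected. Then $f_*$ is nilpotent on $H_i(P_{i-1})$. Choose generators $a_1,\ldots,a_m$ with $f_*a_l\in\langle a_1,\ldots,a_{l-1}\rangle$. For $i=N+1$ the group is free, and we take them to be a basis. Form $P_i$ by attaching $(i+1)$-cells along spheres representing them. By the Hurewicz theorem, $f$ extends over the $l$th cell with values in $P_{i-1}$ and the first $l-1$ cells. The last space $P_{N+1}$ is a contractible compact ANR with global attractor $K$. It is a retract of the Hilbert cube, and composing $f$ with the retraction finishes the proof. $\blacksquare$

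\section{Reducing the Dimension around an Attractor}

We replace the complement of the attractor by a simplicial complex of possibly unbounded dimension, and then fold its high-dimensional simplices into two consecutive dimensions. Folding a chain complex by $\partial+s$, with $s$ a chain contraction, goes back to Whitehead \cite{Whitehead} (see also \cite{Wall}). The control near $K$ is of the kind used in \cite{ACFP}. What has to be added is a way to carry the dynamics through the folding without creating recurrence.

\begin{Theorem}\label{reduce}
If $T$ is (globally) realizable and $\dim K\le d$, then $K$ is a (global) attractor of an extension $f$ of $T$ to a compact AR $W$ with $\dim W\le d+2$.
\end{Theorem}

\noindent{\bf Proof.} Let $K$ be a (global) attractor of $F_0$ on a compact convex set $D_0$. Put $D=D_0\times[0,1]$, identify $K$ with $K\times\{0\}$, and let
\[
F(x,y)=\bigl(F_0x,\ \tfrac12(y+\min\{1,\dist(x,K)\})\bigr).
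\]
Then $K$ is still a (global) attractor, and $F$ maps $D\setminus K$ into $D^+=D_0\times(0,1]$. Take $\ell$ from Lemma~\ref{lyap}, and put $\rho=\dist(\cdot,K)$ and $n=d+1\ge2$. Balls are open balls of $D$. The order of a cover is the largest number of its members through one point.

\head{Step 1: a cover of small order.} Choose finite families $\mathcal W_0=\{D\},\mathcal W_1,\ldots$ of open sets, each covering $K$ with order at most $d+1$, with mesh tending to $0$, and with each member of $\mathcal W_{i+1}$ inside a designated parent in $\mathcal W_i$. Choose $\rho_i$ strictly decreasing to $0$ so that $\rho_0>\max\rho$ and $\mathcal W_i$ covers $\{\rho\le\rho_i\}$. For $i\ge1$, choose disjoint nondegenerate intervals $[a_w,b_w]\subset(\rho_{i+1},\rho_i)$, $w\in\mathcal W_i$. Put $b_D=\infty$. For $w\in\mathcal W_i$ let
\[
V_w=\bigl(w\cap\{\rho_{i+1}<\rho<b_w\}\bigr)\cup\bigcup_{w'\text{ child of }w}\bigl(w'\cap\{a_{w'}<\rho<b_w\}\bigr).
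\]
Suppose $\rho_{i+1}<\rho(x)\le\rho_i$. Each $w\in\mathcal W_i$ containing $x$ places $x$ in $V_w$ if $\rho(x)<b_w$, and in the set of its parent if $\rho(x)>a_w$. No other of these sets contains $x$, and both inequalities hold for at most one $w$. So the nonempty $V_w$ form an open cover $\mathcal V$ of $D\setminus K$ of order at most $n+1$. The members through $x$ have diameters tending to $0$ as $\rho(x)\to0$.

\head{Step 2: a nerve.} Cover $D\setminus K$ by a family $\mathcal A$ of balls missing $K$, on each of which $\ell$ varies by less than $\frac14$. Choose another cover of $D\setminus K$ by balls $B_v$ such that:
\begin{itemize}
\item each $B_v$ lies in a member of $\mathcal A$ and in a member $V_{w(v)}$ of $\mathcal V$;
\item $F$ maps the union of the $B_v$ through any one point into a member of $\mathcal A$;
\item $\diam B_v\le\rho(y)$ for $y\in B_v$, and only finitely many $B_v$ meet $\{\rho\ge\varepsilon\}$ for each $\varepsilon>0$.
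\end{itemize}
To do so, take a common barycentric refinement of $\mathcal A$, $\mathcal V$ and $F^{-1}\mathcal A$, and cover each compact shell $\{2^{-i-1}\le\rho\le2^{-i}\}$ by finitely many small balls subordinate to it.

Let $L$ be the nerve of $\{B_v\}$, and for each simplex $\sigma$ choose $\xi_\sigma\in\bigcap_{v\in\sigma}B_v$. A quantity indexed by simplices \emph{tends to $0$} if it exceeds any given $\varepsilon>0$ for only finitely many simplices, all dimensions counted together. Thus $\rho(\xi_\sigma)\to0$.

For a convex $E\subset D$ meeting $D^+$, let $L[E]\subset L$ be the nerve of $\{B_v\cap E\}$. The set $E\setminus K$ is star-shaped about any point of $E\cap D^+$, so $L[E]$ is contractible by the nerve theorem \cite[Corollary 4G.3]{Hatcher}. In particular $L$ is contractible. If $\xi_\sigma\in E$, then $\sigma\in L[E]$. If $E$ lies within distance $r$ of $x$, the bound on $\diam B_v$ gives
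\begin{equation}\label{near}
|\xi_\tau-x|\le2r+\rho(x)\qquad(\tau\in L[E]).
\end{equation}

Let $\psi$ be $\mathrm{id}$ or $F$. A rule assigning to each $\sigma$ finitely many simplices $\tau$ \emph{follows} $\psi$ if $\max_\tau|\xi_\tau-\psi(\xi_\sigma)|\to0$. A homomorphism of chains follows $\psi$ if its supports do. Such a rule assigns a given $\tau$ to only finitely many $\sigma$, because $\rho(\psi\xi_\sigma)\to0$ while $\rho(\xi_\tau)>0$. By this and uniform continuity, composing it on either side with a rule that follows $\mathrm{id}$ gives a rule that again follows $\psi$.

\head{Step 3: two chain operators.} Let $C_j$ be the integral simplicial chain groups of $L$. The boundary $\partial$ follows $\mathrm{id}$. Put $E_\sigma=\conv\{F\xi_\tau:\tau\subseteq\sigma\}$. Since the $L[E_\sigma]$ are contractible, induction over skeleta gives a cellular map $f_0:L\to L$ with $f_0(\sigma)\subset L[E_\sigma]$. By \eqref{near}, $f_0$ and its chain map $t$ follow $F$.

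Call $\sigma$ \emph{exceptional} if $\ell(F\xi_\sigma)<\ell(\xi_\sigma)+1$. There are finitely many such simplices, and none in the global case. Both $E_\sigma$ and each $B_v$ lie in members of $\mathcal A$, so
\begin{equation}\label{rise}
\ell(\xi_\tau)>\ell(\xi_\sigma)+\tfrac12\qquad(\tau\in L[E_\sigma],\ \sigma\text{ not exceptional}).
\end{equation}

Next, $v\mapsto w(v)$ maps $L$ simplicially to the nerve of $\mathcal V$, which has dimension at most $n$. Choose $q_w\in V_w\cap D^+$. The acyclic carrier theorem \cite[\S13]{Munkres} gives an augmentation-preserving chain map back to $L$, carried by $\omega\mapsto L[\conv\{q_w:w\in\omega\}]$. The composite vanishes in degrees above $n$. Both it and the identity are carried by $\sigma\mapsto L[\conv\bigcup_{v\in\sigma}V_{w(v)}]$. The same theorem gives a chain homotopy $s$ between them with this carrier, and $s$ follows $\mathrm{id}$ by \eqref{near}.

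In degrees above $n$ we have $\partial s+s\partial=1$. Hence $\partial s\partial=\partial$ and $\partial s^2\partial=(1-s\partial)s\partial=0$ there. Replacing $s$ by $s\partial s$, we obtain
\begin{equation}\label{contr}
\partial s+s\partial=1\ \text{ on }C_j\ (j>n),\qquad s^2=0\ \text{ on }C_j\ (j\ge n).
\end{equation}

\head{Step 4: folding.} Put
\[
C_{\rm od}=C_{n+1}\oplus C_{n+3}\oplus\cdots,\qquad C_{\rm ev}=C_{n+2}\oplus C_{n+4}\oplus\cdots,
\]
and let $Z_n\subset C_n$ be the group of cycles. Then
\[
\Delta=\partial+s:\ C_{\rm od}\longrightarrow Z_n\oplus C_{\rm ev}
\]
is an isomorphism. Indeed, let $\Delta'$ equal $s$ on $C_n$ and $\partial+s$ on $C_{\rm ev}$. By \eqref{contr} and $Z_n=\partial C_{n+1}$, it restricts to the inverse of $\Delta$. Both $\Delta$ and $\Delta'$ follow $\mathrm{id}$.

The operator $t$ need not commute with $\Delta$, but the corrected operator
\[
t'=t+sts
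\]
does. In degrees above $n$, \eqref{contr} and $\partial t=t\partial$ give
\begin{equation}\label{comm}
\Delta t'-t'\Delta=st+(1-s\partial)ts-ts-st(1-\partial s)=0 .
\end{equation}
The operator $t'$ follows $F$. The correction raises the degree by two, which will keep it from creating recurrence.

\head{Step 5: the space $W$.} We build a CW complex $M$ with one open cell $e_\sigma$ for each simplex $\sigma$ of $L$. Keep the $n$-skeleton of $L$. For each simplex in $C_{\rm ev}$, wedge on an $n$-sphere at one of its vertices. Let $M^n[E]$ be the union of those cells built so far whose simplices lie in $L[E]$. It is an $(n-1)$-connected subcomplex.

For each simplex $\sigma$ in $C_{\rm od}$, choose a ball $O_\sigma$ about $\xi_\sigma$ that contains $\xi_\tau$ for all $\tau$ in the support of $\Delta\sigma$, with radii tending to $0$. By the Hurewicz theorem the cycle $\Delta\sigma$ is represented by a map $\alpha_\sigma:S^n\to M^n[O_\sigma]$. Attach an $(n+1)$-cell along it. The resulting complex $M$ is $(n-1)$-connected, and its top boundary operator is the isomorphism $\Delta$ onto the $n$-cycles. So $M$ is contractible.

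By \eqref{near}, the rule listing the cells that meet the closure of $e_\sigma$ follows $\mathrm{id}$. Hence $M$ is locally finite, and so it is a locally compact separable ANR. Define $\pi:M\to D$ by $\pi(v)=\xi_v$ on vertices and by coning over the other cells inside convex hulls. Then $\sup_{e_\sigma}|\pi-\xi_\sigma|\to0$.

Let $W$ be the closure of the graph of $\pi$ in $(M\cup\{\infty\})\times D$, the first factor being the one-point compactification. The family $(\xi_\sigma)$ accumulates exactly on $K$. So $W=M\sqcup K$ is compact and metrizable, $M$ is open and dense in it, and
\begin{equation}\label{top}
\text{points of }e_{\sigma_i}\text{ converge to }z\in K\iff\xi_{\sigma_i}\to z .
\end{equation}
The countable closed sum theorem gives $\dim W\le n+1=d+2$.

\head{Step 6: $W$ is an AR.} We use the following result of Bestvina and Mess \cite[Proposition 2.1]{BM}. Let $W$ be a finite-dimensional compact metric space and $K$ a closed nowhere dense subset whose complement is an ANR. Suppose that every neighbourhood $O$ of a point of $K$ contains a neighbourhood $O'$ of that point such that all maps of spheres into $O'\setminus K$ are null-homotopic in $O\setminus K$. Then $W$ is an ANR and $K$ is a $Z$-set; in particular, $W\setminus K\hookrightarrow W$ is a homotopy equivalence.

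Fix $z\in K$ and let $O_r$ be the ball of radius $r$ about $z$ in $D$. Let $M_r$ consist of $M^n[O_r]$ and the $(n+1)$-cells with $O_\sigma\subset O_r$. It is $(n-1)$-connected, and $H_{n+1}(M_r)=0$ because $\Delta$ is injective. Its cells satisfy $|\xi_\sigma-z|\le2r$, and it contains every cell with $\xi_\sigma$ close enough to $z$. By \eqref{top}, it suffices to find for each $r$ some $M_{r''}$ that is null-homotopic in $M_r$.

As $\Delta'$ follows $\mathrm{id}$, there is $r'<r$ such that $\Delta'$ takes $n$-chains of $M_{r'}$ to chains of $M_r$. Every $n$-cycle $c=\Delta\Delta'c$ of $M_{r'}$ then bounds in $M_r$. The $n$-skeleton of $M_{r'}$ is homotopy equivalent to a wedge of $n$-spheres, so it is null-homotopic in $M_r$. Choose $r''$ from $r'$ in the same way. The inclusion $M_{r''}\to M_{r'}$ then factors up to homotopy through a wedge of $(n+1)$-spheres. Since $H_{n+1}(M_{r'})=0$, the relative Hurewicz theorem shows that each such sphere deforms into the $n$-skeleton of $M_{r'}$, and hence is null-homotopic in $M_r$. The criterion applies, so $W$ is a contractible compact ANR, that is, an AR.

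\head{Step 7: the map $f$.} Put $f=T$ on $K$ and $f=f_0$ on the $(n-1)$-skeleton. For an $n$-cell $e_\sigma$, let $c_\sigma$ be the component of $t'\sigma$ in $C_{\rm ev}$. Let $v$ be a vertex of $\sigma$, the wedge point if $e_\sigma$ is a sphere. Represent $c_\sigma$ by a map of $S^n$, based at $f_0(v)$, that uses only the spheres in the support of $c_\sigma$ and edge paths leading to them. Take these paths in $L[O'_\sigma]$, where the $O'_\sigma$ are balls about $F\xi_\sigma$ with radii tending to $0$. If $e_\sigma$ is a sphere, let $f$ be this map. If it is an $n$-simplex, add this map to $f_0|_\sigma$ by pinching off a sphere at $v$. Now $f$ induces $t'$ on $C_n\oplus C_{\rm ev}$.

For an $(n+1)$-cell $e_\sigma$, the map $f\alpha_\sigma$ represents $t'\Delta\sigma=\Delta t'\sigma$ by \eqref{comm}. By Step 2 there are balls $O'_\sigma$ about $F\xi_\sigma$, with radii tending to $0$, such that $M^n[O'_\sigma]$ contains the images of $f\alpha_\sigma$ and of $\alpha_\tau$ for all $\tau$ in the support of $t'\sigma$. The union of $M^n[O'_\sigma]$ with these cells $e_\tau$ is $(n-1)$-connected, and $f\alpha_\sigma$ is null-homologous in it. Extend $f$ over $e_\sigma$ with values in this union.

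Write $\sigma\to\tau$ if $f(e_\sigma)$ meets $e_\tau$. This rule follows $F$, so $f$ is continuous at the points of $K$ by \eqref{top}.

\head{Step 8: attraction.} Give the cells the following ranks, ordered lexicographically:
\[
\begin{array}{c|c|c|c}
(n+1)\text{-cells}&n\text{-simplices}&\text{spheres}&\text{lower simplices}\\ \hline
(0,\dim\sigma)&(1,0)&(2,\dim\sigma)&(3,0)
\end{array}
\]
By Step 7, an arrow $\sigma\to\tau$ either raises the rank, or preserves it and has $\tau\in L[E_\sigma]$. Here we use that $sts$ raises the degree and that edges are lower simplices, as $n\ge2$. By \eqref{rise}, a path of arrows that avoids the exceptional simplices never repeats a cell.

Each cell has finitely many ancestors, meaning cells from which a path, possibly of length zero, leads to it. Otherwise, since each cell has finitely many predecessors, K\"onig's lemma would give an infinite backward path without repetition. The ranks are well ordered, so along this path the rank is eventually constant, and the cells are eventually not exceptional. Then \eqref{rise} contradicts $\ell\ge0$.

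Remove from $W$ the closures of the finitely many ancestors of exceptional cells. What remains is a neighbourhood $V$ of $K$, equal to $W$ in the global case. Let $O$ be any open neighbourhood of $K$. The compact set $W\setminus O\subset M$ meets finitely many cells; let $j_0$ be the total number of their ancestors. If $x\in V$ and $f^jx\notin O$, then $x,fx,\ldots,f^jx$ lie in distinct ancestors, so $j<j_0$. Hence $V$ is uniformly attracted to $K$. $\blacksquare$

\section{Stable Forecasting from a Sequentially Fed Observation}

Now let $U=I$, so that the network feeds back one number per step. It can then transmit a vector only over several steps, and must know when each transmission starts. The underlying dynamics can supply this clock.

\begin{Theorem}{\bf (Scalar Stable Embedding Theorem.)}\label{scalar}
Let $T$ be a homeomorphism of $K$ with $\dim K\le d$, and let $\theta:K\to(-1,1)$ have $\Phi_m$ injective. Put
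\[
p=\max\{m+1,\,2d+5\},\qquad q=2(d+1)p,\qquad k=q+3p,
\]
and suppose that $T$ has no periodic orbit of period less than $q$. Let $g$ be an SI-invertible driven system with scalar input and the USP. Then some readout from $k+1$ successive states makes $Y$ an attractor if and only if $T$ is realizable. In that case $G|_Y$ is conjugate to $T$.
\end{Theorem}

\noindent{\bf Proof.} The shift on $\Sigma$ is conjugate to $T$, and $H_{k+1}$ is injective on $\Sigma$ by SI-invertibility. This gives the last assertion, and necessity follows from Lemma~\ref{transfer}(b). For sufficiency we construct $\gamma$ as in Lemma~\ref{transfer}(a).

Identify $K$ with $\Phi_p(K)\subset I^p$, and write $w=(w^0,\ldots,w^{p-1})$ for points of $I^p$. As $p>m$, the set $K$ lies in the graph of a map $I^{p-1}\to(-1,1)$. A homeomorphism of the cube carries that graph to $I^{p-1}\times\{0\}$. So Theorem~\ref{ext} gives an extension $f:I^p\to I^p$ of $T$ with attractor $K$.

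\head{A clock.} Call $J\subset K$ \emph{separated} if $J\cap T^iJ=\emptyset$ for $0<i<p$. We claim that some closed separated set is visited by every orbit segment of length $q$. The argument is the tower construction of Bonatti and Crovisier \cite{BC}, adapted to finite-dimensional spaces by Gutman \cite{GutmanMarker}; we include it for the constants.

Cover $K$ by finitely many closed sets $A$ with $A,\ldots,T^{q-1}A$ pairwise disjoint. It suffices to enlarge a closed separated set $J$ to one that each point of a given $A$ visits at a time less than $q$. Take $\varphi:K\to\mathbb R$ equal to $1$ on $J$ and to $-1$ outside a separated neighbourhood of $J$. Approximate $(\varphi T^i)_{i<q}:A\to\mathbb R^q$ by a map into a polyhedron of dimension at most $d$, translated generically. Since the $T^iA$ are disjoint, Tietze's theorem realizes this by changing $\varphi$ by less than $\frac12$. For $z\in A$, at most $d$ of the numbers $\varphi(T^iz)$, $0\le i<q$, now vanish.

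Split these times into $d+1$ blocks of length $2p$. The compact set of $z\in A$ for which none of the numbers is positive is a union of closed sets $A_0,\ldots,A_d$, where on $A_j$ the numbers are negative throughout block $j$. Then
\[
\{\varphi\ge0\}\cup\bigcup_{j=0}^dT^{2pj+p}A_j
\]
is closed and separated, contains $J$, and is visited as required. This proves the claim.

Let $J$ be the resulting set. Choose maps $\lambda,\mu:I^p\to[0,1]$ with $\mu=1$ near $J$, $\lambda=1$ on $\operatorname{supp}\mu$, and $K\cap\operatorname{supp}\lambda$ separated.

\head{The forecasting rule.} For a sequence $(y_n)$ in $I$, put $b_n=(y_{n-p},\ldots,y_{n-1})$, $\lambda_n=\lambda(b_n)$ and $\mu_n=\mu(b_n)$. Consider
\begin{align}
w_j&=(1-\mu_{j-p})f(w_{j-1})+\mu_{j-p}f^p(b_j),\label{read}\\
y_n&=w_n^0+\sum_{i=0}^{p-1}\lambda_{n-i}\,(w_{n-i}^i-w_n^0).\label{write}
\end{align}
After a tick of the clock, \eqref{write} writes out the vector $w$ one coordinate at a time, and \eqref{read} reads it back. Define $\gamma(y_{n-k},\ldots,y_{n-1})$ by running \eqref{read} from $w_{n-q-p}=0$, evaluating \eqref{write}, and clipping the result to $I$. This is a continuous function of the word $(y_{n-k},\ldots,y_{n-1})$, which we call the window at time $n$.

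By compactness, $\Phi_k(K)$ has a neighbourhood $\mathcal N$ whose words have two properties. Among any $q$ consecutive subwords of length $p$, at least one has $\mu=1$. Among any $p$ consecutive ones, at most one has $\lambda>0$. By the first property, for a window in $\mathcal N$ the values $w_{n-p},\ldots,w_n$ do not depend on the starting value. For true data $y_n=\theta(T^nz)$ they are $w_j=T^jz$, so $\gamma\Phi_k=\theta T^k$.

\head{Attraction.} Generate $y_0,y_1,\ldots$ by $\gamma$ from a window at time $0$. Suppose that the windows at times $0,\ldots,n_1$ lie in $\mathcal N$. Their evaluations of \eqref{write} then all use one sequence $(w_j)$, namely the solution of \eqref{read} with $w_{-q-p}=0$. We claim that
\begin{equation}\label{orbit}
w_n=f(w_{n-1})\qquad(p\le n\le n_1).
\end{equation}
Put $j=n-p\ge0$. The claim is clear if $\mu_j=0$. Otherwise $\lambda_j=1$, and $\lambda_i=\mu_i=0$ for $0<|i-j|<p$. Then \eqref{write} gives $b_n=w_j$, and \eqref{read} gives $w_{n-1}=f^{p-1}(w_j)$. The two vectors averaged in \eqref{read} therefore coincide, which proves \eqref{orbit}.

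For $2p\le n\le n_1$, the number $y_n$ is a convex combination of $w_n^0=(f^iw_{n-i})^0$ and $w_{n-i}^i$ for a single $i<p$. On $K$ we have $(f^iz)^0=z^i$. By uniform continuity, a word of $k$ such outputs is as close to $\Phi_k(K)$ as we wish, provided that the relevant segment of the $f$-orbit $(w_n)$ is close enough to $K$.

Choose a uniformly attracted neighbourhood $O$ of $K$ whose orbits stay so close to $K$ that all such words lie in $\mathcal N$. If the initial window is close enough to $\Phi_k(K)$, then by continuity $w_p\in O$ and the windows up to time $2p+k$ lie in $\mathcal N$. Induction on $n_1$ now keeps all windows in $\mathcal N$, so \eqref{orbit} holds for all $n\ge p$. Hence $w_n$ approaches $K$, and the windows approach $\Phi_k(K)$, uniformly in the initial window. Lemma~\ref{transfer}(a) applies. $\blacksquare$

\medskip
In particular, the delay model $y_n=\gamma(y_{n-k},\ldots,y_{n-1})$ has the delay-embedded system as an attractor. The observation $\theta$ has not been perturbed.

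\section{Obstructions to Stability}

\head{A system that no network stabilizes.} Let $\Lambda(a)=1-|2a-1|$, and let $T$ be the homeomorphism $(a_0,a_1,\ldots)\mapsto(a_1,a_2,\ldots)$ of the one-dimensional continuum
\[
K=\{(a_j)\in[0,1]^{\mathbb N}:\Lambda(a_{j+1})=a_j\}.
\]
The causal embedding theorem applies to both $T$ and $T^{-1}$, and $T^{-1}$ is realizable by \cite{BargeMartin}. However, $T$ is not.

Suppose that $K$ is an attractor of an extension $F$ of $T$ to a compact convex set, and extend $a_0$ to a map $\varphi$ of that set into $[0,1]$. The fixed point $(\frac23,\frac23,\ldots)$ has a convex neighbourhood $O$ on which $|\varphi-\frac23|<\frac1{10}$ and $|\Lambda\varphi F^{j+1}-\varphi F^j|<\frac1{10}$ for all $j$. If $\varphi F^j$ is within $\frac1{10}$ of $\frac23$ on $O$, then $\varphi F^{j+1}$ is within $\frac1{10}$ of $\frac13$ or of $\frac23$, and connectedness of $O$ excludes $\frac13$. By induction every $\varphi F^j$ is within $\frac1{10}$ of $\frac23$ on $O$. This is impossible, since $O$ contains points $(\frac23,\ldots,\frac23,\frac13,\frac16,\ldots)$ of $K$.

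\medskip
The assumption on periodic orbits in Theorem~\ref{scalar} cannot be dropped either. The obstruction is an index, as in the necessary conditions for feedback stabilization in control theory \cite{Coron}.

\begin{Theorem}\label{nogo}
Let $g$ be any driven system with scalar input and the USP, let $k\ge1$, and let $\theta$ be an observation with some $\Phi_m$ injective.
\begin{enumerate}
\item[(a)] If $T(z)=z+1$ on the Riemann sphere, then no readout makes $Y$ an attractor.
\item[(b)] Let $T$ be an increasing homeomorphism of $[-1,1]$ whose only fixed points are sinks at $\pm1$ and a source at $0$. If $\theta(0)$ is not between $\theta(-1)$ and $\theta(1)$, then no readout makes $Y$ the global attractor.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} Suppose otherwise. By Lemma~\ref{transfer}(b), $\Sigma$ is an attractor of $\widehat G$, global in case (b), and $\widehat G|_\Sigma$ is conjugate to $T$. We use the fixed point index for compact maps of ANRs, with its additivity, homotopy and commutativity properties and the Lefschetz formula \cite{Granas}.

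Let $c(a)\in\Omega$ be the constant sequence with value $a$. For $0\le s\le1$, every fixed point of $u\mapsto\widehat G((1-s)u+s\,c(u_{-1}))$ is a constant sequence, by induction from the last entry. So the fixed points do not depend on $s$. By homotopy and commutativity, an isolated fixed point $c(a)$ of $\widehat G$ has the same index as the fixed point $a$ of the interval map $\Gamma H_{k+1}c:I\to I$. That index is $-1$, $0$ or $1$. If it is $-1$, the interval map has further fixed points on both sides of $a$.

Next, let an attractor $A$ of $\widehat G$ be an ANR. By Lemma~\ref{lyap}, $\widehat G$ is a compact self-map of a small open neighbourhood $V=\{\ell>c_0\}$ that admits a retraction $R:V\to A$. For large $j$, the map $\widehat G^j$ is linearly homotopic in $V$ to $R\widehat G^j$. So $\widehat G_*$ is nilpotent on $H_*(V;\mathbb Q)/H_*(A;\mathbb Q)$, and the total index of the fixed points in $A$ is the Lefschetz number of $\widehat G|_A$.

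In (a), the only fixed point in $\Sigma$ therefore has index $2$, a contradiction. In (b), each sink is an attractor of $\widehat G$. Indeed, if $J\subset\Sigma$ is a small closed arc about it and $R$ retracts onto $\Sigma$, then $\{\ell\ge c_1\}\cap R^{-1}J$ is forward invariant for large $c_1$. The sinks thus have index $1$. The total index is $1$, so the source has index $-1$. As $\widehat G$ has only these three fixed points, $\theta(0)$ lies between $\theta(-1)$ and $\theta(1)$, a contradiction. $\blacksquare$

\medskip
Both systems have finitely many periodic points, so a generic continuous $\theta$ has an injective delay map \cite{Gutman}. Both are realizable, and the second is inessential. When the same observations are fed as padded delay vectors, Theorem~\ref{main} therefore gives an attractor in (a) and a global attractor in (b).

\section{Conclusions}

A causal embedding can be made stable when the underlying system is realizable, and for invertible systems only then. The choice of SI-invertible driven system with the USP plays no role, but the number of feedback channels does. With $2d+5$ channels no further condition is needed. One channel suffices for invertible systems without short periodic orbits, and it can fail at a fixed point. This gives a precise sense in which feeding delay vectors, as proposed in \cite{MCS}, allows stability that no scalar autoregression has.

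These are existence results. The readouts are continuous, and we make no claim that they are smooth or that a particular training procedure finds them. Since some $d$-dimensional polyhedra do not embed in $\mathbb R^{2d}$, the number of channels in Theorem~\ref{main} is within four of the least that could serve for all realizable systems. We do not know the exact number.

\end{document}
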